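# Convex State-Augmented Linear Games Are Equivalent to Continuous Feedback for Disturbance-Free Nonlinear Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-augmented (SA) linear games with antagonistic error give inner approximations of nonlinear backward reachable sets, and the Hopf formula can be applied to them when the augmented target is convex. We ask which compact sets of initial states they can certify when the lift, the linear model, the convex target and the norm of the error may all be chosen. The problem is to reach an open target at a fixed time with control-affine dynamics and compact convex inputs. Without disturbance, we prove that a set can be certified if and only if a continuous time-varying feedback steers it into the target. The only nonlinear observable needed is $|x|^2$. The augmented dimension is linear in the state dimension $n$ when the input set, the horizon and bounds on the dynamics, domain, feedback and margin are fixed. If the dynamics are also analytic, $n+1$ games cover any compact subset of the backward reachable set, and this number is sharp. With disturbance, continuous feedback is still necessary but is no longer sufficient. In both cases we characterize the sets accepted by the Hopf formula, which is sound without disturbance and can be unsound with it.

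## I. Preamble

Hamilton-Jacobi reachability computes the states from which a system can be driven into a target, but grid-based solvers have a cost exponential in the dimension [3]. For linear dynamics and convex targets, the Hopf formula replaces the grid by one optimization per state [4].

Sharpless, Chow and Herbert carried this to nonlinear systems by handing the linearization error to an adversary, first in the original coordinates [2] and then in a state-augmented (SA) space [1]. Convex sets in that space cut the lifted manifold in nonconvex sets, so the method can describe nonconvex reachable sets. Balim et al. [5] give a related discrete-time construction, and Aspeel and Ozay [6] compare such models by simulation.

These works prove that the method is conservative. They do not determine how much it can certify. In [1] it is argued, from the convergence of Koopman approximations [19], that the envelopes approach the true solution as the lift grows. With inputs this argument is unavailable. Exact lifted linear models exist only under strong structural conditions [7], [8], and the convergence statement in the recent spectral Hopf method [9] assumes that the residuals vanish. One might therefore expect lifted linear games to have an error floor on any strongly nonlinear system.

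We show that, for the disturbance-free *Reach* problem, the size of the model error is not what limits the method. The only obstruction is topological. The contributions are:

1. a proof that, without disturbance, convex SA games certify exactly the compact sets that continuous feedback can steer, using one quadratic observable (Theorem 2);
2. an exact description, with or without disturbance, of the compact sets accepted by the Hopf formula over all lifts (Theorem 3);
3. the sharp number, $n+1$, of games needed to cover a compact part of the reachable set of an analytic disturbance-free system (Theorem 4);
4. a planar game that saturated linear feedback wins but no convex SA game certifies (Sec. V).

Several classical ideas enter the proofs. Squared distance to a reference motion is the basis of extremal aiming [10], and our test functions are dual variables in the sense of [11]. The passage from convexity to continuous feedback is in the spirit of Artstein [12]. Theorem 4 smooths the patchy feedbacks of Ancona and Bressan [13]. Counting continuous control rules goes back to Farber [14] for motion planning and was studied by Baryshnikov [15] for stabilization.

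## II. Preliminaries

### A. Hamilton-Jacobi Reachability Problem

Consider, for $t\in[0,T]$,
$$\dot x=f(x,u,d)=f_0(x)+h_1(x)u+h_2(x)d,\qquad x\in\mathbb R^n. \tag{1}$$
The maps $f_0,h_1,h_2$ are locally Lipschitz. The inputs are measurable, with values in compact convex sets $\mathcal U\subset\mathbb R^m$ and $\mathcal D$. The system is *disturbance-free* if $h_2=0$, and we then omit $d$.

The target $\mathcal T$ is open and the set $\mathcal A$ of initial states is compact. We fix a closed ball $\mathcal X$, centered at the origin, whose interior contains every trajectory from $\mathcal A$. For a disturbance-free system, the backward reachable set $\mathcal R$ consists of the states from which some control ends in $\mathcal T$ at time $T$.

A feedback $\kappa:[0,T]\times\mathbb R^n\to\mathcal U$ *steers* $\mathcal A$ if every closed-loop trajectory from $\mathcal A$, for every $d$, ends in $\mathcal T$. If a continuous feedback steers $\mathcal A$, then by Arzelà–Ascoli so does every feedback uniformly close to it on $[0,T]\times\mathcal X$. Continuous and Lipschitz feedbacks therefore steer the same compact sets.

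We write $\pi_C$ for the Euclidean projection onto a closed convex set $C$, and use the following result.

**Theorem 1** (Evans and Souganidis [16]). *Let $\dot z=b_1(t)u+b_2(t)w$, with $b_1,b_2$ smooth and $u,w$ in compact sets, and let the terminal cost be Lipschitz. Let $W(t,z)$, $t\le T$, be the value when the maximizer $w$ uses nonanticipative strategies. Then $W$ is Lipschitz on bounded time intervals, and it is unchanged if the minimizer $u$ uses such strategies instead. It is the viscosity solution of $\partial_tW+H(t,\nabla W)=0$, where $H(t,p)=\min_u\max_w p\cdot(b_1u+b_2w)$. In particular, $\partial_t\phi+H(t,\nabla\phi)\le0$ at local minima of $W-\phi$ with $t<T$ and $\phi\in C^1$.*

The cost is bounded in [16]. Since velocities are bounded, truncation removes that restriction.

### B. State Augmented Systems

A *convex SA game* consists of a $C^1$ lift $\Psi:\mathbb R^n\to\mathbb R^N$, a model
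$$\dot g=Kg+L_1u+L_2d+\varepsilon,\qquad\varepsilon\in\mathcal E, \tag{2}$$
and a nonempty compact convex target $\mathcal T_{\mathcal G}$ with $\Psi^{-1}(\mathcal T_{\mathcal G})\subset\mathcal T$. The set $\mathcal E$ is compact and convex, and it contains the *residuals*
$$D\Psi(x)f(x,u,d)-K\Psi(x)-L_1u-L_2d,\qquad (x,u,d)\in\mathcal X\times\mathcal U\times\mathcal D .$$
Thus the lift of any trajectory from $\mathcal A$ solves (2). In [1] the residual is bounded on the backward feasible tube. Our constructions allow $\mathcal X$ to be arbitrarily large, so they also serve that convention. Our necessity statements use the definition just given.

The game is in *standard form* if $x$ is among the entries of $\Psi(x)$, $L_2=0$, and $\mathcal E$ is the centered ball, in some norm, whose radius $\delta^*$ is the largest residual. This is the form used in [1], where the norm is left unspecified.

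The game *certifies* $\mathcal A$ if, for $g(0)\in\Psi(\mathcal A)$,
$$\sup_{\mathfrak e}\inf_{u(\cdot)}\operatorname{dist}(g(T),\mathcal T_{\mathcal G})=0,$$
where $\mathfrak e$ ranges over nonanticipative strategies for $(d,\varepsilon)$. Put
$$H(t,p)=\min_u\max_{d,\varepsilon}\,p\cdot e^{K(T-t)}(L_1u+L_2d+\varepsilon).$$
The game *Hopf-certifies* $\mathcal A$ if the generalized Hopf formula
$$\max_{|p|\le1}\Big\{p\cdot e^{KT}g(0)+\int_0^TH(t,p)\,dt-\max_{g\in\mathcal T_{\mathcal G}}p\cdot g\Big\}$$
vanishes on $\Psi(\mathcal A)$. By convex separation, this says that for each such $g(0)$ and each pair of signals $(d,\varepsilon)$, some control gives $g(T)\in\mathcal T_{\mathcal G}$. Certification implies Hopf certification. The converse can fail [9], [10], so we treat the two notions separately.

## III. Results

**Theorem 2.**

*(a) If a convex SA game certifies $\mathcal A$, then a Lipschitz feedback steers $\mathcal A$.*

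*(b) Conversely, let the system be disturbance-free and let a Lipschitz feedback $\kappa$ steer $\mathcal A$. Then, for all $k\ge k_0$, the set $\mathcal A$ is certified by a convex SA game in standard form with*
$$\Psi(x)=(1,\;x,\;|x|^2,\;0,\dots,0)\in\mathbb R^{(k+1)(n+m+2)} .$$

*To specify $k_0$, let $B\ge1$ bound the radius of $\mathcal X$ and, for states in $\mathcal X$, the quantities $|f|$, $\|h_1\|$ and the Lipschitz constants of $f(\cdot,u)$ and $\kappa$. Suppose also that the closed-loop endpoints from $\mathcal A$ lie at distance at least $1/B$ from the complement of $\mathcal T$. Then $k_0$ depends only on $B$, $T$ and $\mathcal U$, and not on $n$.*

The model in (b) is a chain of integrators, and its error is not small. In effect, the error player announces a state at each instant. For each endpoint $y\notin\mathcal T$, one linear inequality in $\mathcal T_{\mathcal G}$ measures squared distance to a reference trajectory ending at $y$. An announcement far from this trajectory adds slack to the inequality. An announcement near it makes the feedback select nearly the reference input. We balance these two effects for all $y$ at once.

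The next result describes the Hopf formula, and allows any disturbance.

**Theorem 3.** *Some convex SA game Hopf-certifies $\mathcal A$ if and only if there is a continuous map $y\mapsto u^y$ from $\mathbb R^n$ to $L^1([0,T];\mathcal U)$ with the following property:*

*(P) if a trajectory from $\mathcal A$, driven by $u^y$ and some $d$, ends at $y$, then $y\in\mathcal T$.*

*The game can then be taken in standard form, with monomials and zeros as the entries of $\Psi$. Moreover, (P) implies that for each $x\in\mathcal A$ and each signal $d$, some control ends in $\mathcal T$. In particular, Hopf certification implies $\mathcal A\subset\mathcal R$ for disturbance-free systems.*

A single feedback usually cannot steer the whole reachable set. Taking unions over several games, as suggested in [1], removes this obstruction.

**Theorem 4.**

*(a) Let the system be disturbance-free and real-analytic, and let $\mathcal A\subset\mathcal R$. Then $\mathcal A$ is a union of $n+1$ compact sets, each steered by a Lipschitz feedback. Hence $n+1$ games in standard form, with a common quadratic lift, certify sets that cover $\mathcal A$.*

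*(b) For every $n$ there is such a problem in which no $n$ convex SA games certify, or even Hopf-certify, sets that cover $\mathcal A$.*

Together, Theorems 3 and 4 show that, for analytic disturbance-free systems, the union of $n+1$ Hopf computations can be made both sound and complete on any compact subset of $\mathcal R$.

These are existence theorems. The augmented target is built from the feedback, and the norm is built from the residuals. We claim no running-time bound and no converse for a prescribed norm such as $\ell^2$ or $\ell^\infty$.

## IV. Proof of Theorems 2–4

Only the values of $f$ and $\kappa$ on $\mathcal X$ matter. In the proofs of Theorems 2 and 3 we compose both with $\pi_{\mathcal X}$, so that their bounds hold globally. In Theorem 3, $B$ denotes a bound of the same kind for $\mathcal X$ and $f$. Put
$$Y=\{y\notin\mathcal T:\ |y|\le B+(B+1)T\}.$$
This set is compact, and we may assume that it is nonempty. For $\eta>0$, let $R_\eta(b)=\pi_{\mathcal U}(-b/\eta)$. This map is Lipschitz and minimizes $b\cdot u+\eta|u|^2/2$ over $\mathcal U$, so
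$$b\cdot R_\eta(b)\le\min_{u\in\mathcal U}b\cdot u+C\eta, \tag{3}$$
where $C$ depends only on $\mathcal U$.

We begin with Theorem 2(a).

**Lemma 1** (Feedback from a Convex Certificate). *If a convex SA game certifies $\mathcal A$, then a Lipschitz feedback steers $\mathcal A$.*

*Proof.* In the variable $z=e^{K(T-t)}g$, the game has the form of Theorem 1, with cost $\operatorname{dist}(z,\mathcal T_{\mathcal G})$. Write its value $W$ as an infimum over the controller's nonanticipative strategies. These form a convex set, and the worst-case cost is jointly convex in $z$ and the strategy. Hence $W(t,\cdot)$ is convex. It is also 1-Lipschitz.

Let
$$W_\eta(t,z)=\min_{z'}\big\{W(t,z')+|z-z'|^2/(2\eta)\big\}.$$
Then $W_\eta$ is Lipschitz and $|W_\eta-W|\le\eta/2$. By convexity the minimizer is unique, so $\nabla W_\eta=(z-z')/\eta$ is continuous in $(t,z)$.

Suppose that $W_\eta$ is differentiable at $(t,z)$, with minimizer $z'$. A translate of $W_\eta$ then touches $W$ from below at $(t,z')$. Since $H$ does not depend on $z$, Theorem 1 gives $\partial_tW_\eta+H(t,\nabla W_\eta)\le0$ almost everywhere.

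Mollify, using a kernel that samples only earlier times. Because $\nabla W_\eta$ is continuous, we obtain a smooth $\widetilde W$ such that
$$|\widetilde W-W|\le\eta,\qquad\partial_t\widetilde W+H(t,\nabla\widetilde W)\le\eta$$
at all points $(t,e^{K(T-t)}\Psi(x))$ with $t\in[0,T]$ and $x\in\mathcal X$. For $x\in\mathcal X$, define the Lipschitz feedback
$$\kappa(t,x)=R_\eta\Big(L_1^\top e^{K^\top(T-t)}\nabla\widetilde W\big(t,e^{K(T-t)}\Psi(x)\big)\Big),$$
and extend it through $\pi_{\mathcal X}$.

The lift of a closed-loop trajectory $\xi$ from $\mathcal A$ solves (2). By (3), $\widetilde W$ increases along it at rate at most $(1+C)\eta$. Hence $\operatorname{dist}(\Psi(\xi(T)),\mathcal T_{\mathcal G})=O(\eta)$. The compact set $\Psi(\mathcal X\setminus\mathcal T)$ is disjoint from $\mathcal T_{\mathcal G}$, so $\xi(T)\in\mathcal T$ when $\eta$ is small. ∎

For the converse statements we replace inputs by pulse-width modulated ones. Each modulated input comes with a linear functional that penalizes deviations from it.

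**Lemma 2** (Modulation). *For each $\eta>0$ there is $C_0$, depending only on $\eta$ and $\mathcal U$, with the following property. For each $\sigma\in(0,1/2]$ there are functions $\omega(s,v)\in\mathcal U$, $\lambda(s,v)\in\mathbb R^m$ and $\gamma(s,v)\in[\sigma,2]$ on $[0,1)\times\mathcal U$ such that, for all $v,v'\in\mathcal U$,*
$$\Big|\int_0^1\omega(s,v)\,ds-v\Big|\le\eta, \tag{4}$$
$$\lambda(s,v)\cdot(\omega(s,v)-v')\ge\gamma(s,v)\,|\omega(s,v)-v'|^2, \tag{5}$$
$$\int_0^1\frac{ds}{\gamma(s,v)}\le C_0\log\frac1\sigma, \tag{6}$$
$$\int_0^1\lambda(s,v)\cdot(\omega(s,v)-\omega(s,v'))\,ds\le C_0\big(|v-v'|^2+\sigma^2\big). \tag{7}$$
*The function $\omega(\cdot,v)$ does not depend on $\sigma$ and has at most $C_0$ constant steps. On each step, $\lambda$ and $\gamma$ are bounded by $C_0$ and are $C_0$-Lipschitz in $s$.*

*Proof.* For a unit vector $p$ and $S>0$, let $\bar u$ be a point of $\mathcal U$ farthest from $-Sp$, and put $\nu=2(\bar u+Sp)$. Expanding $|v+Sp|^2\le|\bar u+Sp|^2$ gives, for all $v\in\mathcal U$,
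$$\nu\cdot(\bar u-v)\ge|\bar u-v|^2,\qquad p\cdot\bar u\ge p\cdot v-|\bar u|^2/(2S).$$
Take $S$ large and let $p$ range over a fine net. This gives pairs $(\bar u_i,\nu_i)$, $1\le i\le r$, such that every point of $\mathcal U$ is within $\eta/2$ of $\operatorname{conv}\{\bar u_i\}$. A partition of unity on $\mathcal U$ then gives Lipschitz weights $\alpha_i(v)\ge0$, of sum one, with $|\sum_i\alpha_i(v)\bar u_i-v|\le\eta$.

Put $\Pi_0=0$ and $\Pi_i=\alpha_1+\dots+\alpha_i$. For $\Pi_{i-1}(v)\le s<\Pi_i(v)$, set
$$\omega=\bar u_i,\qquad\gamma=\sigma+\min_j|s-\Pi_j(v)|,\qquad\lambda=\gamma\nu_i .$$
Then (4) and (5) hold. Each step contributes at most $2\log(1+1/(2\sigma))\le2\log(1/\sigma)$ to (6).

For (7), let $\Delta=\max_i|\Pi_i(v)-\Pi_i(v')|=O(|v-v'|)$. The integrand vanishes unless $s$ lies between $\Pi_i(v)$ and $\Pi_i(v')$ for some $i$. These $s$ have measure at most $r\Delta$, and they satisfy $\gamma(s,v)\le\sigma+\Delta$. The integral is therefore $O(\Delta(\sigma+\Delta))$. ∎

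We now describe the linear model. Let $q:\mathbb R^n\to\mathbb R^{n_q}$ be a $C^1$ dictionary beginning with $(1,x)$. Put
$$\mathcal E_0=\operatorname{conv}\big\{\big(Dq(x)f(x,v,d),\ q(x),\ -v\big):\ (x,v,d)\in\mathcal X\times\mathcal U\times\mathcal D\big\}.$$
Write its points as $e=(e_0,e_1,e_2)$, and let $\bar x(e)$ be the $x$-entries of $e_1$. This is the announced state.

A *test pair* consists of $\varphi(t,x)=P(t)\cdot q(x)$, with $P$ Lipschitz, and a bounded function $\ell(t)\in\mathbb R^m$. Its *rate* is
$$\Gamma(t,u,e)=P\cdot e_0+\dot P\cdot e_1+\ell\cdot(u+e_2).$$
This is affine in $e$. At the generating points of $\mathcal E_0$ it equals
$$\partial_t\varphi+\nabla\varphi\cdot f(x,v,d)+\ell\cdot(u-v). \tag{8}$$

A *rule* assigns a control $u(\cdot)$ to each signal $e(\cdot)$ in $\mathcal E_0$. It is *delayed* if, for some finite partition of $[0,T]$, the control on each interval depends only on $e$ before that interval.

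**Lemma 3** (Games from Test Pairs). *Let $\rho>0$ and $k\ge1$. Consider a family of test pairs in which $P$ and $\ell$ are polynomials of degree at most $k$ with uniformly bounded coefficients. Suppose that*

*(i) every pair has $\varphi(0,\cdot)\ge4\rho$ on $\mathcal A$;*

*(ii) for each $y\in Y$, some pair has $\varphi(T,y)\le\rho$;*

*(iii) one rule gives $\int_0^T\Gamma\,dt\ge-\rho$ for every pair and every signal $e(\cdot)$.*

*Then a convex SA game in standard form, with $\Psi=(q,0,\dots,0)\in\mathbb R^{(k+1)(n_q+m)}$, Hopf-certifies $\mathcal A$. If the rule is delayed, the game certifies $\mathcal A$.*

*Proof.* Write $g=(z_0,\dots,z_k,w_0,\dots,w_k)$, with $z_i\in\mathbb R^{n_q}$ and $w_i\in\mathbb R^m$. Take the model
$$\begin{aligned}
&\dot z_0=e_0,\qquad \dot z_1=-z_0+e_1,\qquad \dot z_i=-z_{i-1}\quad(i\ge2),\\
&\dot w_0=u+e_2,\qquad \dot w_i=-w_{i-1}\quad(i\ge1).
\end{aligned} \tag{9}$$
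Its residuals are exactly the generating points of $\mathcal E_0$, padded with zeros. For each pair, define
$$G(t,g)=\sum_{i=0}^k\big(P^{(i)}(t)\cdot z_i+\ell^{(i)}(t)\cdot w_i\big).$$
Then $G(t,\Psi(x))=\varphi(t,x)$. Along (9) the derivative telescopes to $\dot G=\Gamma$. By (i) and (iii), the rule gives $G(T,g(T))\ge3\rho$ from $\Psi(\mathcal A)$.

Define $\mathcal T_{\mathcal G}$ by three conditions:

- $G(T,g)\ge2\rho$ for every pair;
- the $x$-entries of $z_0$ have norm at most $B+(B+1)T$;
- $g$ lies in a ball large enough to contain all endpoints of the plays considered here.

This set is compact and convex, the rule reaches it, and (ii) gives $\Psi^{-1}(\mathcal T_{\mathcal G})\subset\mathcal T$. A delayed rule can be played interval by interval against any nonanticipative strategy. This proves the lemma with error set $\mathcal E_0$.

It remains to replace $\mathcal E_0$ by a norm ball. Let $e^\sharp$ be the first entry of $e_1$, which equals $1$ on $\mathcal E_0$, and let $\iota\in\mathbb R^N$ be the corresponding unit vector. Add $C't$ to every $\varphi$ and $C'T$ to the threshold in $\mathcal T_{\mathcal G}$. The argument above is unchanged. For large $C'$, the coefficient of $e^\sharp$ in every $\Gamma$ is now at least $1$.

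Put $\mathcal E_c=\operatorname{conv}(\mathcal E_0\cup(2c\iota-\mathcal E_0))$. A point $e=(1-\theta)e'+\theta(2c\iota-e'')$, with $e',e''\in\mathcal E_0$, has $e^\sharp=1+2\theta(c-1)$. Its other entries are within $2\theta\max_{\mathcal E_0}|\cdot|$ of those of $e'$, and hence of those of $\pi_{\mathcal E_0}e$. For large $c$, therefore,
$$\Gamma(t,u,e)\ge\Gamma(t,u,\pi_{\mathcal E_0}e),\qquad e\in\mathcal E_c .$$
So the rule, applied to the projected error, still gives the same bound.

The set $\mathcal E_c-c\iota$ is symmetric. Its closed $\eta$-neighborhood $\mathcal B$ in $\mathbb R^N$ is thus the unit ball of a norm. Add to (9) the linear term $c\iota z_{0,1}$, where $z_{0,1}$ is the entry that lifts the constant $1$. The new residuals lie in $\mathcal E_0-c\iota\subset\mathcal B$, so $\delta^*\le1$ in this norm.

Under errors in $\mathcal B$ we have $|z_{0,1}-1|\le\eta T$. Each play is then a play of (9) with error within $\eta(1+cT)$ of $\mathcal E_c$. The projection is 1-Lipschitz and the coefficients of $G$ are bounded, so $G(T,g(T))$ loses only $O(\eta)$. For small $\eta$ this loss is less than $\rho$, and the $x$-entries of $z_0$ move with speed at most $B+1$. ∎

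The inequalities in this proof have slack. The zero entries of $\Psi$ may therefore be replaced by sufficiently small multiples of any $C^1$ functions, such as distinct higher monomials.

**Proof of Theorem 2.** Part (a) is Lemma 1. For (b), take $q=(1,x,|x|^2)$. We choose parameters in the order $\eta,\sigma,\tau$. Each will depend only on $B$, $T$ and $\mathcal U$. Partition $[0,T]$ into intervals $I_j=[t_j,t_{j+1})$ of length $\tau$.

*Step 1: reference trajectories.* For $y\in Y$, define $\xi$ and $u^y$ backward in time by $\xi(T)=y$, $\dot\xi=f(\xi,u^y)$, and
$$u^y(t)=\omega\big((t-t_j)/\tau,\ v_j\big)\ \text{ on } I_j,\qquad v_j=\kappa(t_{j+1},\xi(t_{j+1})).$$
Since $f$ is affine in $u$, (4) gives
$$\xi(t_{j+1})-\xi(t_j)=\tau f(\xi(t_{j+1}),v_j)+O(B\eta\tau+B^2\tau^2).$$
This is a perturbed Euler scheme for the time-reversed closed loop, whose vector field is $2B^2$-Lipschitz. Hence $|\xi(0)-\zeta(0)|\le C(B,T)(\eta+\tau)$, where $\zeta$ is the closed-loop trajectory ending at $y$.

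The margin $1/B$ and Gronwall's inequality give $\operatorname{dist}(\zeta(0),\mathcal A)\ge e^{-2B^2T}/B=:4\sqrt\rho$. Fix $\eta$ so that, for all small $\tau$,
$$\operatorname{dist}(\xi(0),\mathcal A)\ge2\sqrt\rho . \tag{10}$$
This fixes $C_0$.

*Step 2: test pairs.* On $I_j$, let $\gamma(t)$ and $\lambda(t)$ be the functions of Lemma 2 evaluated at $((t-t_j)/\tau,v_j)$. Put $M=C_0TB^2$ and $\Lambda=4C_0MB^2$. Define
$$a(0)=1,\qquad\frac{\dot a}{a}=2B+\Lambda+\frac{B^2}{M\gamma},$$
$$\varphi(t,x)=a(t)|x-\xi(t)|^2,\qquad\ell(t)=Ma(t)\lambda(t).$$
By (10), $\varphi(0,\cdot)\ge4\rho$ on $\mathcal A$. Also $\varphi(T,y)=0$. The choice of $M$ and (6) give
$$a(T)\le e^{(2B+\Lambda)T}/\sigma . \tag{11}$$

By (5), the expression (8) with $u=u^y(t)$ is at least
$$a\Big[\Big(\frac{\dot a}{a}-2B\Big)|x-\xi|^2-2B|x-\xi|\,|v-u^y|+M\gamma|v-u^y|^2\Big]\ \ge\ \Lambda a|x-\xi|^2 .$$
The rate is affine in $e$, and the right side is convex in $x$. So for all $e\in\mathcal E_0$ and $u\in\mathcal U$,
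$$\Gamma(t,u,e)\ge\Lambda a\,|\bar x(e)-\xi|^2-\ell\cdot(u^y-u). \tag{12}$$

*Step 3: one rule for all $y$.* Given $e(\cdot)$, let $\bar x_j$ be the mean of $\bar x(e(t))$ over $I_j$. On $I_j$, $j\ge1$, play
$$u(t)=\omega\big((t-t_j)/\tau,\ v_j'\big),\qquad v_j'=\kappa(t_{j+1},\bar x_{j-1}).$$
On $I_0$ play any fixed input. This rule is delayed and does not depend on $y$.

By Jensen's inequality and $|\dot\xi|\le B$,
$$\tau|v_j-v_j'|^2\le2B^2\int_{I_{j-1}}|\bar x-\xi|^2dt+8B^4\tau^3 .$$
Since $\gamma\ge\sigma$, we have $a(t_{j+1})\le2a(t_{j-1})$ once $\tau$ is small in terms of $\sigma$. The function $\ell\cdot(u^y-u)$ is nonnegative by (5), and $a$ is increasing. Therefore (7) yields
$$\begin{aligned}
\int_{I_j}\ell\cdot(u^y-u)\,dt&\le C_0M\,a(t_{j+1})\,\tau\big(|v_j-v_j'|^2+\sigma^2\big)\\
&\le\Lambda\int_{I_{j-1}}a|\bar x-\xi|^2dt+C_0M\,a(T)\big(8B^4\tau^3+\tau\sigma^2\big).
\end{aligned}$$
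Thus the gain in (12) on one interval pays for the main loss on the next. The loss on $I_0$ is $O(a(T)\tau)$. Summing and using (11), we get
$$\int_0^T\Gamma\,dt\ge-C\,\frac{\sigma^2+\tau}{\sigma},$$
with $C$ depending only on $B$, $T$ and $\mathcal U$. Choose $\sigma$, and then $\tau$, so that the right side is at least $-\rho/2$.

*Step 4: polynomial approximation.* Here $P=a\,(|\xi|^2,-2\xi,1)$. The functions $\dot P$ and $\ell$ are piecewise Lipschitz. Their suprema and total variations are bounded in terms of $B$, $T$ and $\mathcal U$ alone. The same is true of $|e|$ on $\mathcal E_0$ and of $|q|$ on $Y$.

A function of bounded variation is a constant plus an integral of unit steps against a vector measure. The unit steps form a compact subset of $L^1[0,T]$, so a finite list of polynomials approximates them all to any given accuracy. Substituting from this list approximates $\dot P$ and $\ell$ in $L^1$. The degree and the coefficient bounds are independent of $y$ and $n$.

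Recover $P$ by integration, keeping $P(0)$ unchanged. At sufficient accuracy, conditions (i)–(iii) of Lemma 3 hold for all $k\ge k_0(B,T,\mathcal U)$. That lemma completes the proof. ∎

**Proof of Theorem 3.**

*Necessity.* Put $p(y)=\Psi(y)-\pi_{\mathcal T_{\mathcal G}}\Psi(y)$ and
$$u^y(t)=R_\eta\big(L_1^\top e^{K^\top(T-t)}p(y)\big).$$
This is continuous in $y$. Suppose that a trajectory from $\mathcal A$ driven by $(u^y,d)$ ends at $y$, and let $\varepsilon$ be its residual. Against $(d,\varepsilon)$, some control $u$ gives $g(T)\in\mathcal T_{\mathcal G}$ from the same initial state. By the projection inequality and (3),
$$|p(y)|^2\le p(y)\cdot(\Psi(y)-g(T))=\int_0^Tp(y)\cdot e^{K(T-t)}L_1(u^y-u)\,dt\le C\eta T .$$
Now $y\in\mathcal X$, and $|p|$ has a positive minimum on $\mathcal X\setminus\mathcal T$. So (P) holds for small $\eta$.

*Consequence of (P).* Fix $x\in\mathcal A$ and $d$. The map sending $y$ to the endpoint under $(u^y,d)$ is continuous from $\mathcal X$ to $\mathcal X$. It has a fixed point by Brouwer's theorem, and this point lies in $\mathcal T$ by (P).

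*Sufficiency.* The disturbance signals form a weakly compact set. Since (1) is affine in the inputs, endpoints are continuous under weak convergence. Hence there is $\rho>0$ such that, for $y\in Y$, all endpoints from $\mathcal A$ under $u^y$ lie at distance at least $6\rho$ from $y$.

Let $v_j(y)$ be the mean of $u^y$ on $I_j$, and replace $u^y$ there by $\omega((t-t_j)/\tau,v_j(y))$. By (4) and Gronwall's inequality, endpoints move by $O(\eta+\tau)$, uniformly in $y$ and $d$. Fix $\eta$ and $\tau$ so that the distance is still at least $5\rho$.

For $y\in Y$, let $\varphi_0(t,x)$ be the infimum over $d$ of the distance from $y$ to the endpoint starting at $(t,x)$ under $u^y$. This function is Lipschitz, with a constant $C_1$ independent of $y$. It is nondecreasing along all trajectories driven by $u^y$.

On $I_j$ put $\ell^y(t)=(M/\sigma)\,\lambda((t-t_j)/\tau,v_j(y))$. By (5), for almost every $(t,x)$ and all $v,d$,
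$$\partial_t\varphi_0+\nabla\varphi_0\cdot f(x,v,d)+\ell^y\cdot(u^y-v)\ge-C_1B|u^y-v|+M|u^y-v|^2\ge-\frac{C_1^2B^2}{4M}.$$
Choose $M$ so that the last term has time integral at least $-\rho/8$. Next choose $\sigma$ with $MC_0T\sigma\le\rho/16$. By (7) and uniform continuity of the $v_j$ on $Y$, there is $\Lambda$ such that
$$\int_0^T\ell^y\cdot(u^y-u^{y'})\,dt\le\rho/8+\Lambda|y-y'|^2,\qquad y,y'\in Y . \tag{13}$$

Let $\varphi=\varphi_0+b(t)|x-y|^2$, where $b$ vanishes on $[0,T-s]$ and then rises linearly to $b(T)=4\Lambda$. The extra term $2b(x-y)\cdot f$ is bounded independently of $s$ and vanishes before $T-s$. So for small $s$, and almost everywhere near $[0,T]\times\mathcal X$ within the time strip,
$$\partial_t\varphi+\nabla\varphi\cdot f(x,v,d)+\ell^y\cdot(u^y-v)\ge\dot b\,|x-y|^2-\beta(t),\qquad\int_0^T\beta\,dt\le\rho/4 .$$

Extend $\varphi$ in time as a Lipschitz function and mollify it. Then approximate it in $C^1$ by a polynomial in $(t,x)$, on a compact set containing $[0,T]\times(\mathcal X\cup Y)$. Also approximate $\ell^y$ in $L^1$ by a polynomial. Away from finitely many times, the coefficients in the last inequality are Lipschitz, and near those times all its terms are bounded. The inequality therefore persists for all $x\in\mathcal X$, with $\int\beta\le\rho/2$.

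Take for $q$ all monomials up to a sufficiently high degree. By convexity, as in (12), the polynomial pair satisfies
$$\Gamma(t,u,e)\ge\dot b\,|\bar x(e)-y|^2-\beta(t)-\ell^y\cdot(u^y-u).$$
It also has $\varphi(0,\cdot)\ge4\rho$ on $\mathcal A$, and $\varphi(T,\cdot)<\rho$ near $y$. Finitely many such pairs thus satisfy (i) and (ii) of Lemma 3.

Given $e(\cdot)$, let $\hat x$ be the mean of $\bar x(e)$ over $[T-s,T]$. Let $y'$ be a point of $Y$ nearest to $\hat x$, and play $u^{y'}$. For every $y\in Y$,
$$\int_0^T\dot b\,|\bar x-y|^2dt\ge4\Lambda|\hat x-y|^2\ge\Lambda|y-y'|^2 .$$
With (13), this gives (iii), and Lemma 3 applies. ∎

**Proof of Theorem 4(a).** We construct a family of feedbacks, each of which is guaranteed to work away from a thin exceptional set. We then show that $n+1$ of these sets have empty intersection.

*Patches.* Piecewise constant controls are dense in $L^1$. So we can cover $\mathcal A$ by open balls $B(x_i,r_i)$, $1\le i\le S$, and choose piecewise constant controls $u_i$ that take the closed balls of radius $2r_i$ into $\mathcal T$. Take the radii so small that all trajectories from these closed balls stay in the interior of $\mathcal X$.

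Let $\Phi_i^t$ be the flow of $u_i$. Set
$$b_i(t,\Phi_i^tz)=\min\big\{|z-x_i|^2/r_i^2-t/T,\ 3\big\}\qquad\text{for }|z-x_i|\le2r_i,$$
and $b_i=3$ elsewhere. This function is Lipschitz. Where $b_i<3$, it decreases at rate $1/T$ under $u_i$, and it is analytic between the switching times of $u_i$. Moreover, $b_i(T,x)\le2$ implies $x\in\mathcal T$.

Fix $c\in(1,2)^S$ and $x\in\mathcal A':=\bigcup_iB(x_i,r_i)$. Let $\xi_0$ be the trajectory from $x$ under a fixed constant input. Inductively, let $\xi_i$ follow $\xi_{i-1}$ until the first time $\tau_i$ at which
$$\beta_i(t):=b_i(t,\xi_{i-1}(t))\le c_i,$$
and use $u_i$ afterwards. If there is no such time, let $\xi_i=\xi_{i-1}$. At least one $\tau_i$ equals $0$, and every stage that switches ends in $\mathcal T$. Hence $\xi_S(T)\in\mathcal T$.

The *break times* of stage $i$ are $0$, $T$, the switching times of all the $u_j$, and those of $\tau_1,\dots,\tau_{i-1}$ that exist. Call $(x,c)$ *regular* if, for each $i$, the number $c_i$ is not the value of $\beta_i$ at a break time or at a zero of $\dot\beta_i$.

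*Smoothing.* Let $\kappa_0$ be the fixed constant input. For $\delta>0$, put
$$\kappa_i=\chi_iu_i+(1-\chi_i)\kappa_{i-1},\qquad\chi_i=\min\{1,\max\{0,(c_i-b_i)/\delta\}\}.$$
For regular $(x,c)$, we prove two statements by induction on $i$.

1. The trajectory of $\kappa_i$ from $x'$ converges uniformly to $\xi_i$ as $(x',\delta)\to(x,0)$.
2. If $t$ is not a break time of stage $i+1$, then $\kappa_i$ equals the input used by $\xi_i$ at $t$ on a neighborhood of $(t,\xi_i(t))$. This neighborhood is the same for all small $\delta$.

Both are clear for $i=0$. If $\tau_i$ does not exist, then $\chi_i=0$ near the graph of $\xi_{i-1}$. If $\tau_i=0$, then $\beta_i(0)<c_i$ by regularity, so $\chi_i=1$ along all nearby trajectories for small $\delta$. In these two cases both statements follow.

Otherwise $\tau_i$ is not a break time of stage $i$, and $\dot\beta_i(\tau_i)<0$. By statement 2 for $i-1$, the feedback $\kappa_{i-1}$ is constant near the crossing point. There $b_i$ decreases at a rate bounded away from zero under both $\kappa_{i-1}$ and $u_i$, and hence under their convex combinations.

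The perturbed trajectory therefore follows $\kappa_{i-1}$ up to a time tending to $\tau_i$. It crosses the layer $c_i-\delta\le b_i\le c_i$ in time $O(\delta)$, and it uses $u_i$ from then on. This proves statement 1. Along $\xi_i$ we have $b_i>c_i$ before $\tau_i$ and $b_i<c_i$ after it, which proves statement 2.

Consequently, if $(x,c)$ is regular, a fixed neighborhood of $x$ is steered by $\kappa_S$ for all small $\delta$.

*Counting.* Let $Z\subset\mathcal A'\times(1,2)^S$ be the set of irregular pairs. It is defined by a first-order formula in finitely many analytic maps restricted to compact sets. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$ [17]. We use three standard facts about definable sets:

- a null set has less than full dimension;
- projection does not increase dimension;
- the dimension of a set is at most that of its projection plus the largest fiber dimension.

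For fixed $x$ and $c_1,\dots,c_{i-1}$, Sard's theorem shows that the excluded values of $c_i$ form a null set. By Fubini's theorem, each fiber $Z_x$ has dimension at most $S-1$. Therefore
$$\dim\{(x,c^0,\dots,c^n):\ (x,c^j)\in Z\ \text{for all }j\}\le n+(n+1)(S-1)<(n+1)S .$$
Choose $(c^0,\dots,c^n)$ outside the projection of this set. Then every $x\in\mathcal A$ is regular for some $c^j$.

Cover $\mathcal A$ by finitely many of the resulting neighborhoods, taken to be closed balls, and choose a common $\delta$. Grouping the balls by $j$ gives $n+1$ compact sets, each steered by one feedback. Finally, replace the $u_i$ in the formula for $\kappa_i$ by Lipschitz signals close to them in $L^1$. This makes the feedbacks Lipschitz in $(t,x)$, and they still steer these sets because $\mathcal T$ is open. Theorem 2(b) gives the games. ∎

**Proof of Theorem 4(b).** Take $\dot x=u$, $|u|\le1/8$, $T=1$ and $\mathcal A=[0,1]^n$. Let $\mathcal T$ be a finite union of open balls $\mathcal T_\alpha$ with disjoint closures and radii at most $1/8$, whose centers form a $1/8$-net of $\mathcal A$. Then $\mathcal A\subset\mathcal R$.

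Suppose that Hopf-certified sets $\mathcal A_1,\dots,\mathcal A_p$ cover $\mathcal A$. They may be taken compact, since the Hopf formula is continuous in the initial state. Apply Theorem 3 to $\mathcal A_j$. For $x\in\mathcal A_j$, all zeros of
$$F_x(y)=y-x-\int_0^1u^y\,dt$$
lie in $\mathcal T$. The Brouwer degrees of $F_x$ on the balls $\mathcal T_\alpha$ are thus defined and locally constant in $x\in\mathcal A_j$. Their sum is $1$, because $F_x$ is a bounded perturbation of the identity.

Split $\mathcal A_j$ according to the first $\alpha$ with nonzero degree. The pieces are disjoint and compact. Each lies within $1/8$ of one ball $\mathcal T_\alpha$, so it has diameter at most $1/2$.

Lebesgue's covering theorem [18] states that if finitely many closed sets cover the cube and none meets two opposite faces, then some point belongs to $n+1$ of them. These $n+1$ pieces come from different $\mathcal A_j$. Hence $p\ge n+1$. ∎

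## V. Demonstration

### A. Unicycle

Let $\dot x=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)$, with $|u_i|\le1$, $\mathcal A=[-1,1]^3$ and $T=7$. Let $\mathcal T$ be any open neighborhood of the origin.

In every lift containing the state, the first entry of the residual has magnitude at least $\max_{x_3}|\cos x_3-(L_1)_{11}|\ge1$ somewhere on $\mathcal X\times\mathcal U$. The model error therefore never tends to zero.

Nevertheless, a Lipschitz feedback steers $\mathcal A$. Use saturated high-gain laws, switched on and off continuously in time, to bring successively $x_3$ to $0$, $x_1$ to $0$, $x_3$ to $\pi/2$, $x_2$ to $0$, and $x_3$ to $0$. At full speed these motions take at most $3+\pi<7$. By Theorem 2, one convex SA game with the quadratic lift certifies the whole cube.

### B. Controlled Rotation

Let $\dot x=u\,(-x_2,x_1)$, with $|u|\le\pi$ and $T=1$. Let $\mathcal A$ be the unit circle and $\mathcal T$ the open disc of radius $1/2$ about $(1,0)$. Every point of $\mathcal A$ can reach this convex target.

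The flow of a Lipschitz feedback maps the circle onto itself. By Theorem 2, no convex SA game of any dimension certifies $\mathcal A$. Two games do cover it, since the upper and lower half circles are each steered by a Lipschitz feedback.

### C. Two Games with Disturbance

*Feedback is not sufficient.* Consider
$$\dot x_1=u+(1+x_2)d_1,\qquad\dot x_2=x_1d_2,\qquad|u|\le2,\quad|d_i|\le1,$$
with $\mathcal A=\{0\}$, $T=8$ and $\mathcal T$ the open unit disc. The feedback $u=-2\operatorname{sat}(100x_1)$ keeps $|x_1|\le0.01$ and $|x_2|\le0.08$, so it steers $\mathcal A$.

Now fix any control signal, and let $U(t)=\int_0^tu$. Since $|U+t|+|U-t|\ge2t$, one choice of sign gives $\int_0^2|U(t)\pm t|\,dt\ge2$. On $[0,2]$, let the disturbance use
$$d_1=\pm1/(1+x_2),\qquad d_2=\theta\operatorname{sign}x_1,$$
with $\theta\in(0,1]$ chosen so that $x_2(2)=2$. Then $|x_1(2)|\le6$. Afterwards, with $d_2=0$, the disturbance can give $\dot x_1=u+3d_1$ any value in $[-1,1]$. It thus reaches $y=(0,2)\notin\mathcal T$ at time $8$.

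This works against every control signal, so (P) fails. By Theorem 3, no convex SA game certifies or Hopf-certifies the origin. The same holds for ensembles, since $\mathcal A$ is a single point.

*The Hopf formula can be unsound.* This phenomenon is classical [10]. Let $\dot x_1=x_2+d$ and $\dot x_2=u$, with $|u|,|d|\le1$, $T=2$, $\mathcal A=\{0\}$ and $\mathcal T=\{|x_1|<1/4\}$. Use the exact model with $\mathcal T_{\mathcal G}=\{0\}\times[-2,2]$.

The constant control $u=-\frac12\int_0^2d$ shows that the origin is Hopf-certified. However, $z=x_1+(2-t)x_2$ satisfies $\dot z=(2-t)u+d$. A disturbance that pushes at full strength in the direction of $z(1)$ during $[1,2]$ forces $|x_1(2)|\ge1/2$.

## VI. Conclusion

For disturbance-free reachability, convex SA linear games with freely designed lift, target and error norm certify exactly the compact sets that continuous feedback can steer. A quadratic lift suffices, and the model error need not be small. For analytic systems, $n+1$ games recover any compact part of the backward reachable set, and fewer may fail.

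With disturbance, we have an exact description only for the Hopf formula. For the value of the lifted game, continuous feedback and property (P) are both necessary, and neither is sufficient alone. A full characterization in that case remains open. So do the converse for a prescribed Euclidean or maximum norm, and the efficient construction of the convex target without a known feedback.
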